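\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\C}{\mathsf{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cube}{\{-1,1\}^d}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\var}{\mathrm{var}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\title{\bf\Large The Optimal Cost of Sampling Binary Data from a Few Noise Levels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Walk-jump sampling uses a denoiser at one noise level, while diffusion models use a continuum of levels. For binary data and Bernoulli noise, we determine the worst-case cost of sampling with any given finite set of levels. With denoisers of inverse-polynomial accuracy, the optimal number of calls in dimension $d$ is $e^{d\C}$ up to polynomial factors, where $\C$ is the largest Chernoff information between consecutive levels. Hence a single level $\alpha$ allows polynomial-time sampling of the noisy data if and only if $\alpha=O(\sqrt{(\log d)/d})$, and the best schedule of $K$ levels reaching the clean data costs $\exp((1+o(1))\pi^2d/(32K^2))$. We then show that the obstruction persists when the denoiser is known \emph{exactly}, a case left open by lower bounds that exploit score errors. With $K$ polynomially separated levels, $\exp(\Omega(d/(K^2\log d)))$ exact calls are needed. A sampler that chooses its levels adaptively from a polynomially fine grid still needs $\widetilde\Omega(d^{1/3})$ exact calls.
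\end{abstract}

\section{Introduction}
Our goal is to sample from an arbitrary distribution $p$ on $\cube$ that we can only access by calling a denoiser. We work in the framework of Bach and Saremi~\cite{bach}. A clean vector $x\sim p$ is observed through independent sign flips, each with probability $1/(1+e^{2\alpha})$. The noisy vector $y$ has law $q_\alpha$, which is uniform for $\alpha=0$ and equal to $p$ for $\alpha=\infty$. The denoiser is a score function,
$$\E[x|y]=\frac1\alpha\nabla\log q_\alpha(y),$$
and it can be learned by logistic regression.

Walk-jump sampling~\cite{saremi} relies on the idea that noise makes sampling easier. One fixes a single $\alpha$, samples from $q_\alpha$ by a Markov chain driven by the denoiser, and denoises the result. Bach and Saremi prove that two discrete Langevin chains contract for every $p$ when $\alpha$ is a small multiple of $1/\sqrt d$. Accurate denoising requires a much larger $\alpha$, and their experiments use values between $0.25$ and $2$. Discrete diffusion models~\cite{campbell} avoid this tension by learning a denoiser at all noise levels.

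This leaves a basic question. Is the scale $1/\sqrt d$ a limitation of these two chains, or of the information contained in one denoiser? More generally, if denoisers have been trained at levels $\alpha_1<\dots<\alpha_K$, how many calls does the best possible sampler need?

\subsection{Contributions}
Our first result is a formula. Set $\alpha_0=0$, and let $\C(a,b)$ be the Chernoff information between the laws of one noise bit at levels $a$ and $b$. For denoisers with inverse-polynomial accuracy, the optimal worst-case number of calls for sampling from $q_{\alpha_K}$ is, up to polynomial factors,
$$\exp\Big(d\max_{1\leqslant j\leqslant K}\C(\alpha_{j-1},\alpha_j)\Big).$$
It is achieved by a Metropolis chain on a mixture of the noisy distributions and the uniform one (Theorem~\ref{thm:upper}), and no algorithm does better (Theorem~\ref{thm:finite}).

For a single small $\alpha$, the exponent is asymptotic to $\alpha^2d/8$, a quarter of the exponent that a single-flip walk on $q_\alpha$ can require. For $K$ levels reaching the clean data, the best exponent is asymptotic to $\pi^2d/(32K^2)$. Thus of order $\sqrt{d/\log d}$ levels are necessary and sufficient for polynomial time (Section~\ref{sec:consequences}).

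Our second result concerns exact denoisers, the setting of the analysis in~\cite{bach}. Here lower bounds face a new difficulty. Each value of the denoiser depends on all of $p$, so one real number may reveal a distant mode. Indeed, exact values at any $2d+1$ levels determine the denoiser at all levels. We prove that exactness nevertheless does not make up for a short schedule (Theorem~\ref{thm:exact}). With $K$ polynomially separated levels, sampling from $p$ takes $\exp(\Omega(d/(K^2\log d)))$ exact calls, and at any one fixed level, sampling from $q_\alpha$ takes $e^{\Theta(d)}$ exact calls. When the levels are chosen adaptively, $\widetilde\Omega(d^{1/3})$ of them are needed for polynomial time. These bounds hold even for a Wasserstein error within a constant factor of the trivial one.

\subsection{Related work}
The closest work is that of Xun and Price~\cite{xun}. For Gaussian noise, they show that a sampler with a polynomial budget must use $\widetilde\Omega(\sqrt d)$ noise levels, even if it chooses them adaptively. They hide a random codebook, and both of our lower bounds borrow this idea. Their score estimate uses its error allowance to erase the traces of the codebook. Later lower bounds~\cite{settling,accuracy} also concern samplers that must tolerate score errors, and Chen and Wang~\cite{chenwang} compare noise processes on random codebooks with approximate scores. To our knowledge, neither the optimal cost of a given schedule nor a lower bound for all samplers with exact Bernoulli denoisers was known. For masking, Anari, Gao and Rubinstein~\cite{anari} prove that $\widetilde\Omega(d^{1/3})$ rounds of exact queries are needed, using a block construction related to the one in our adaptive bound.

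On the algorithmic side, the samplers of~\cite{bach} are refined in~\cite{gissler}, and functional inequalities for mixtures are proved in~\cite{ccn}. Running a chain on a mixture of several distributions is umbrella sampling~\cite{torrie,madras}. Our analysis of it follows the decomposition arguments used for simulated tempering~\cite{ge}. Ladders of Bernoulli noise levels are used in practice in~\cite{jung}.

Our exact lower bound uses tools from noisy population recovery, where one shows that noise at a single level cannot almost annihilate a sparse signed measure~\cite{wigderson,lovett,dst,dos,psw}. We need, and prove, a version in which many levels are superposed.

\section{Denoisers and noise levels}

\subsection{Noise model and samplers}
Throughout, $d\geqslant2$ and $u$ is the uniform distribution on $\cube$. We write $\psi(\alpha)=\log\cosh\alpha$ and $\rho=\tanh\alpha$, and refer to either $\alpha$ or $\rho$ as the level. Then
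\begin{equation}\label{eq:q}
q_\alpha(y)=2^{-d}\sum_x p(x)L_{\rho,y}(x),\qquad
L_{\rho,y}(x)=\prod_{i=1}^d(1+\rho x_iy_i)=e^{\alpha x^\top y-d\psi(\alpha)}.
\end{equation}
We denote the denoiser by $m_\alpha(y)=\E[x|y]$, the total variation distance by $\TV$, and the Wasserstein distance for the Hamming loss by $W$. Since $\TV(p,q_\alpha)\leqslant de^{-2\alpha}$, the level $\alpha=\log d$ is essentially noiseless.

A \emph{schedule} is a set $\cA=\{\alpha_1<\dots<\alpha_K\}$ of positive levels, and we put $\alpha_0=0$. A denoiser $\hat m$ is \emph{$\eta$-accurate} if $\|\hat m_\alpha(y)-m_\alpha(y)\|_\infty\leqslant\eta$ for all $\alpha\in\cA$ and $y\in\cube$. It is \emph{exact} if $\eta=0$. A \emph{sampler} is a randomized algorithm that evaluates $\hat m$ at no more than $Q$ adaptively chosen pairs $(\alpha,y)\in\cA\times\cube$, and outputs a point $\hat y\in\cube$. It has no other information on $p$. Our lower bounds allow it unlimited computation.

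The denoiser carries the same information as the ratios of probabilities of neighbors.

\begin{lemma}[Probability ratios]\label{lem:ratio}
If $y'$ is obtained from $y$ by flipping coordinate $i$, then
$$q_\alpha(y')/q_\alpha(y)=\cosh2\alpha-y_i\,m_\alpha(y)_i\sinh2\alpha.$$
\end{lemma}
\begin{proof}
By Eq.~\eqref{eq:q}, the ratio is $\E[e^{-2\alpha x_iy_i}|y]$, and $e^{-2\alpha x_iy_i}=\cosh2\alpha-x_iy_i\sinh2\alpha$.
\end{proof}

\subsection{Chernoff information}
For $0\leqslant a<b$, the Chernoff information~\cite{chernoff} between the noise bits at levels $a$ and $b$ is the largest gap between $\psi$ and its chord:
\begin{equation}\label{eq:C}
\C(a,b)=\max_{t\in[0,1]}\big\{(1-t)\psi(a)+t\psi(b)-\psi((1-t)a+tb)\big\}.
\end{equation}
We set $\C(\cA)=\max_j\C(\alpha_{j-1},\alpha_j)$. This quantity controls the noisy distributions at the levels missing from the schedule, whatever $p$ is.

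\begin{lemma}[Missing levels]\label{lem:holder}
For all $\alpha\in[a,b]$ and all $y$, we have $q_\alpha(y)\leqslant e^{d\C(a,b)}\max\{q_a(y),q_b(y)\}$.
\end{lemma}
\begin{proof}
Write $\alpha=(1-t)a+tb$. H\"older's inequality, applied to $\sum_xp(x)e^{\alpha x^\top y}$, gives
$e^{d\psi(\alpha)}q_\alpha\leqslant(e^{d\psi(a)}q_a)^{1-t}(e^{d\psi(b)}q_b)^t$.
\end{proof}

It is convenient to estimate $\C$ through the angle $\theta(\alpha)=\arcsin(\tanh\alpha)\in[0,\pi/2)$, whose derivative is $1/\cosh\alpha$.

\begin{lemma}[Size of the Chernoff information]\label{lem:angle}
With $h=\theta(b)-\theta(a)$, we have $h^2/8\leqslant\C(a,b)\leqslant h^2/3$, and also $\C(a,b)\leqslant e^{2(b-a)}h^2/8$.
\end{lemma}
\begin{proof}
We have $\cos h=(1+\sinh a\sinh b)/(\cosh a\cosh b)$, so that $\cos^2(h/2)=\cosh^2(\frac{a+b}2)/(\cosh a\cosh b)$. The function of $t$ in Eq.~\eqref{eq:C} thus equals $-\log\cos(h/2)$ at $t=1/2$. It is concave and nonnegative, so its maximum is at most twice this value. The first claim follows from $z^2/2\leqslant-\log\cos z\leqslant2z^2/3$ on $[0,\pi/4]$. For the second, $\psi''=1/\cosh^2$ gives $\C(a,b)\leqslant(b-a)^2/(8\cosh^2a)$, and $b-a\leqslant h\cosh b\leqslant he^{b-a}\cosh a$.
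\end{proof}

\section{Sampling from a mixture of noise levels}
A walk on $q_\alpha$ can be slow because it has to cross regions of low probability. We fill these regions by adding the noisier distributions to the target. One of them, the uniform distribution $q_0$, is available for free.

\subsection{Mixing time}
For a nonnegative measure $\nu$ on the hypercube, define
$$\cE_\nu(f)=\sum_{\{y,y'\}}\min\{\nu(y),\nu(y')\}\,(f(y)-f(y'))^2,$$
where the sum is over edges. If $\nu$ has mass one, then $\cE_\nu/(2d)$ is the Dirichlet form of the lazy single-flip Metropolis chain.

\begin{proposition}[Poincar\'e inequality]\label{prop:poincare}
Let $1\leqslant j\leqslant K$ and $\nu=\sum_{l=0}^jw_lq_{\alpha_l}$, with $w_0,\dots,w_{j-1}\in[\frac12,4]$ and $w_j\in(0,4]$. For every $p$ and every function $f$,
$$\sum_y\nu(y)(f(y)-\E_uf)^2\leqslant32(K+1)\,d\,e^{d\C(\cA)}\,\cE_\nu(f).$$
\end{proposition}
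\begin{proof}
Let $P_{\alpha,x}$ be the law of $y$ given $x$, and let $V(\alpha)=\sum_xp(x)\var_{P_{\alpha,x}}(f)$. As $P_{\alpha,x}$ is a product measure, the Efron--Stein inequality gives $\var_{P_{\alpha,x}}(f)\leqslant\cE_{P_{\alpha,x}}(f)$. By concavity of the minimum, $V(\alpha)\leqslant\cE_{q_\alpha}(f)$.

Fix $l\leqslant j$. We have $w_{l'}\geqslant w_l/8$ for all $l'\leqslant l$. Hence, for $\alpha\leqslant\alpha_l$, Lemma~\ref{lem:holder} gives $q_\alpha\leqslant8e^{d\C(\cA)}\nu/w_l$, and therefore
$$V(\alpha)\leqslant\bar V:=8e^{d\C(\cA)}\cE_\nu(f)/w_l.$$
The derivative in $\alpha$ of $\E_{P_{\alpha,x}}f$ is the covariance of $f$ with $x^\top y$, whose variance is $d/\cosh^2\alpha$. Moreover, $P_{0,x}=u$. The Cauchy--Schwarz and Minkowski inequalities give
$$\Big(\sum_xp(x)\big(\E_{P_{\alpha_l,x}}f-\E_uf\big)^2\Big)^{1/2}\leqslant\int_0^{\alpha_l}\frac{\sqrt{dV(\alpha)}}{\cosh\alpha}\,{\rm d}\alpha\leqslant\frac\pi2\sqrt{d\bar V}.$$
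Thus $\E_{q_{\alpha_l}}(f-\E_uf)^2\leqslant(1+\pi^2d/4)\bar V\leqslant4d\bar V$. We multiply by $w_l$ and sum over $l$.
\end{proof}

\subsection{The sampler}\label{sec:sampler}
Multiplying the estimated ratios of Lemma~\ref{lem:ratio} along the path from $1_d$ to $y$ that flips coordinates in increasing order gives an estimate $Z_j(y)$ of $q_{\alpha_j}(y)/q_{\alpha_j}(1_d)$. This takes at most $d$ calls. The normalizing constants are unknown, and we find them approximately, one level at a time.

Given multipliers $\lambda_1,\dots,\lambda_j$, a \emph{draw} runs the lazy Metropolis chain for $u+\lambda_1Z_1+\dots+\lambda_jZ_j$. It then assigns to the final point $y$ a label in $\{0,\dots,j\}$, with probabilities proportional to the $j+1$ terms at $y$. The sampler has two steps.
\begin{enumerate}
\item For $j=1,\dots,K$, start from $\lambda_j=(4d^2)^{-d}$ and make a batch of independent draws. If label $j$ is less frequent than label $0$, double $\lambda_j$ and repeat.
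\item Make draws until label $K$ appears, and output the corresponding point.
\end{enumerate}
The lengths of the chains and batches are given in Appendix~\ref{app:upper}, where we prove the following.

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\alpha_K\leqslant\log d$, $\varepsilon\in(0,\frac14]$ and $\eta\leqslant\varepsilon/(10d^5)$. For every $p$ and every $\eta$-accurate denoiser, the output of this sampler is within total variation distance $\varepsilon$ of $q_{\alpha_K}$. The number of calls and arithmetic operations is at most
$${\rm poly}(d,K,\log(1/\varepsilon))\cdot e^{d\C(\cA)}.$$
\end{theorem}

\section{Lower bounds for all samplers}

\subsection{Denoisers with finite precision}
The exponent in Theorem~\ref{thm:upper} is optimal for every schedule. The proof is in Appendix~\ref{app:finite}.

\begin{theorem}[Lower bound, finite precision]\label{thm:finite}
Let $\eta\in(0,1]$. Suppose that for every $p$ and every $\eta$-accurate denoiser, the output of a sampler is within total variation distance $1/4$ of $q_{\alpha_K}$. Then
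$$Q+1\geqslant\frac{\eta^2}{116\,d^2}\,e^{d\C(\cA)}.$$
\end{theorem}

The hard distribution puts half of its mass on a random codebook and spreads the rest uniformly. We choose the size of the codebook so that a codeword becomes visible at the same Hamming radius from the two levels that attain $\C(\cA)$. The balls of this radius fill a fraction of about $e^{-d\C(\cA)}$ of the hypercube, and the sampler has to find one by blind search.

\subsection{Exact denoisers}
Theorem~\ref{thm:finite} says nothing when $\eta=0$, and the cost can then be far below $e^{d\C(\cA)}$. By Eq.~\eqref{eq:q}, each coordinate of $m_\alpha(y)$ is a ratio of two polynomials of degree at most $d$ in $\rho$. It is thus determined by its values at any $2d+1$ levels. With such a schedule, however large its gaps, we can simulate a fine schedule and sample with polynomially many exact calls. A lower bound for exact denoisers must therefore take the number of levels into account.

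\paragraph{Assumptions.} The levels $\rho$ that can be called belong to a set $\cG\subset[\gamma,1)$ whose points are at distance at least $\gamma$ from each other. For example, levels written with $b$ binary digits give $\gamma=2^{-b}$. The target is $q_{\bar\alpha}$, for any $\bar\alpha\in(0,\infty]$, and we set $\bar\rho=\tanh\bar\alpha$. A uniform point is always within Wasserstein distance $\bar\rho d/2$ of this target.

\begin{theorem}[Lower bound, exact denoisers]\label{thm:exact}
There is an absolute constant $c>0$ such that the following holds. Consider a sampler making at most $Q\geqslant1$ calls to the exact denoiser at levels in $\cG$. Suppose that its output is within total variation distance $1/4$ of $q_{\bar\alpha}$ for every $p$, or within Wasserstein distance $\bar\rho d/10$ of $q_{\bar\alpha}$ for every $p$.
\begin{enumerate}
\item[(a)] If $\cG$ has $K$ elements, then
$$\log(dQ)\geqslant c\,d\,\max\Big\{\frac{\bar\rho^2}{K^2\log(d/\gamma)},\ \min\Big(\gamma,\frac{\bar\rho}K\Big)^4\Big\}.$$
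\item[(b)] If each run uses at most $K$ distinct levels, chosen adaptively in $\cG$, then
$$\log(dQ)\geqslant\frac{c\,\bar\rho^2d}{K^3\log(d/\gamma)}.$$
\end{enumerate}
\end{theorem}

Take $\bar\rho=1$ and $\gamma\geqslant d^{-O(1)}$. By (a), a fixed schedule needs $\Omega(\sqrt d/\log d)$ levels to sample every $p$ with polynomially many exact calls. By (b) with $K=Q$, every sampler needs $\Omega((d/\log^2d)^{1/3})$ exact calls.

\paragraph{Outline of the proof.} We hide a codebook again, but its traces can no longer be rounded away. Instead, we cover them with a random perturbation of $p$ itself. By Eq.~\eqref{eq:q} and Lemma~\ref{lem:ratio}, the sampler only learns linear measurements $\sum_xp(x)L_{\rho,y}(x)$. It might combine them so as to cancel the perturbation, and the next two results rule this out. We write $\|g\|=\E_u|g|$.

The first one builds a measure $\omega$ of bounded mass whose independent perturbations affect every sparse combination of measurements. It is proved in Appendix~\ref{app:carrier}.

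\begin{lemma}[Support of the perturbation]\label{lem:carrier}
Let $N\geqslant1$ and $\Lambda=N(2d+\log(1/\gamma))$. There is a nonnegative measure $\omega$ on $\cube$, of mass at most $1/2$, such that every linear combination $g$ of at most $N$ functions $L_{\rho,y}$, with $\rho\in\cG$ and $y\in\cube$, satisfies
$$\max_x\,\omega(x)|g(x)|\geqslant\frac{\|g\|}{16\Lambda(d+1)^2}.$$
\end{lemma}

The second one bounds the coefficients of a combination in terms of its norm. Large cancellations do occur where levels are crowded, so we work around a point where they are not. A set of levels is \emph{$\Delta$-sparse at $\rho_*$} if, for every $r>0$, at most $r/\Delta$ of its points are within distance $r$ of $\rho_*$. In particular, none is closer than $\Delta$. The proof is in Appendix~\ref{app:cancel}.

\begin{proposition}[Limited cancellation]\label{prop:cancel}
Let $g=\sum_t\phi_tL_{\rho_t,y_t}$ be a sum over fewer than $2^k$ distinct pairs $(\rho_t,y_t)\in\cG\times\cube$, whose set of levels is $\Delta$-sparse at $\rho_*\in(0,1)$. Assume that
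$$256\,k\log(14d/\gamma^2)\leqslant d\Delta^2\qquad\mbox{or}\qquad1024\,k\leqslant d\min(\gamma,\Delta)^4.$$
Then $|\phi_t|\leqslant2e^{d(\rho_t-\rho_*)^2/32}\|g\|$ for all $t$.
\end{proposition}

A codebook tuned to $\rho_*$ leaves a trace of size $e^{-d(\rho-\rho_*)^2/8}$ on a measurement at level $\rho$. This decays faster than the coefficients can grow, so the trace stays below the perturbation in every direction. Appendix~\ref{app:exact} turns this into a proof of Theorem~\ref{thm:exact}.

\section{Consequences and comparison with Gaussian noise}\label{sec:consequences}
In the first two paragraphs, the accuracy $\eta$ is inverse-polynomial and small enough for Theorem~\ref{thm:upper}, unless we say otherwise. Costs are given up to polynomial factors.

\paragraph{One noise level.} The optimal cost of the walk in walk-jump sampling is $e^{d\C(0,\alpha)}$. By Lemma~\ref{lem:angle}, it is polynomial if and only if $\alpha=O(\sqrt{(\log d)/d})$, and $\C(0,\alpha)\sim\alpha^2/8$ for small $\alpha$. With an exact denoiser, Theorem~\ref{thm:exact}(a) with $\gamma=\bar\rho=\tanh\alpha$ shows that a polynomial cost requires $\alpha=O((\log d)/\sqrt d)$, and that the cost is $e^{\Theta(d)}$ for each fixed $\alpha$. The range of noise levels in~\cite{bach} is therefore the best possible for any algorithm, up to a logarithm.

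Beyond this range, a single-flip walk on $q_\alpha$ is not optimal. Let $d$ be odd and let $p$ be uniform on $\{1_d,-1_d\}$. The half-cube $\{1_d^\top y>0\}$ has probability $1/2$, and its boundary $\{1_d^\top y=1\}$ has probability at most $(\cosh\alpha)^{1-d}$. Any single-flip chain that is reversible for $q_\alpha$ thus has relaxation time at least $(\cosh\alpha)^{d-1}/4$. For small $\alpha$, the exponent is about $\alpha^2d/2$. Adding the uniform distribution to the target divides it by four.

\paragraph{The best schedule.} Fix $\alpha_K$ and let $\theta=\theta(\alpha_K)$. By Lemma~\ref{lem:angle}, every schedule has $\C(\cA)\geqslant\theta^2/(8K^2)$. Equally spaced angles, as suggested by thermodynamic length~\cite{crooks}, give $\C(\cA)\leqslant\theta^2/(3K^2)$.

The constant $1/8$ is attained as $K\to\infty$, uniformly in $\alpha_K$. Indeed, fix $\xi\in(0,\frac12)$. Divide $[0,(1-\xi)\theta]$ into $\lfloor(1-2\xi)K\rfloor$ equal steps, and use the remaining steps, equally spaced, on $[(1-\xi)\theta,\theta]$. A step of the second kind has $\C\leqslant\theta^2/(12K^2)$. A step of the first kind has $b-a=O_\xi(1/K)$, so the last bound of Lemma~\ref{lem:angle} applies with a factor tending to one. We then let $\xi\to0$.

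For $\alpha_K=\log d$ we have $\theta\to\pi/2$. As $d$ and $K$ grow, the optimal cost of reaching the clean data is therefore
$$\exp\Big((1+o(1))\frac{\pi^2d}{32K^2}\Big).$$

\paragraph{Gaussian noise and multiple measurements.} As noted in~\cite{bach}, the Gaussian denoiser with variance $1/\alpha$ is the function $\frac1\alpha\nabla\log q_\alpha$ on all of $\mathbb R^d$. The denoiser for two Bernoulli measurements $y_1,y_2$ is the same function, evaluated at $y_1+y_2$. Our lower bounds come from the restriction of this function to the vertices, and they disappear as soon as zero entries are allowed.

\begin{lemma}[Two measurements]
For any $p$ and $\alpha$, an exact sample from $q_\alpha$ can be drawn with $d$ calls to the exact two-measurement denoiser, or to the exact Gaussian denoiser.
\end{lemma}
\begin{proof}
We sample $(y_1,y_2)$ one coordinate at a time. At step $i$, we call the denoiser with the pair $(1,-1)$ in all coordinates from $i$ onwards. These pairs sum to zero, so the answer is the mean of $x$ given the first $i-1$ coordinates of both measurements. We draw a sign whose mean is coordinate $i$ of the answer, and add two independent noises to it. This gives coordinate $i$ of $(y_1,y_2)$ with the correct conditional law. We output $y_1$.
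\end{proof}

At a fixed level, one measurement thus costs $e^{\Theta(d)}$ exact calls, while two cost $d$. These $d$ calls are made at atypical inputs, on which a learned denoiser would have to be trained.

\section{Conclusion}
We asked how far a denoiser at one or a few Bernoulli noise levels can take a sampler. With inverse-polynomial accuracy, the answer is given by the largest Chernoff information between consecutive levels. For the best schedule of a given length, exact denoisers at polynomially separated levels improve the exponent by at most a logarithmic factor.

Three questions remain. (1) We have not identified the constant in the exponent for exact denoisers, even at one level. (2) We do not know whether the bound $d^{1/3}$ for adaptively chosen levels is tight. (3) Our results are worst-case, and our upper bound assumes accuracy at every vertex. They do not explain the fast mixing observed on images in~\cite{bach}, but they show that an explanation must use structure in the data.

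\appendix

\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

\paragraph{Effect of the denoiser error.} Each ratio in Lemma~\ref{lem:ratio} lies in $[d^{-2},d^2]$ and is estimated with error at most $\eta d^2/2$. Its logarithm is thus estimated with error at most $\eta d^4$. With $\zeta=\eta d^5\leqslant\varepsilon/10$, the function $Z_j$ is within a factor $e^\zeta$ of $q_{\alpha_j}/q_{\alpha_j}(1_d)$. Its normalization $\hat q_j$ is within a factor $e^{2\zeta}$ of $q_{\alpha_j}$, and so $\TV(\hat q_K,q_{\alpha_K})\leqslant\varepsilon/5$.

\paragraph{One draw.} Write $\lambda_lZ_l=w_l\hat q_l$, and set $w_0=1$ and $\hat q_0=u$. An \emph{ideal} draw, made from the stationary law, has label $l$ with probability proportional to $w_l$. Given the label $l$, its point has law $\hat q_l$.

Suppose that the weights satisfy the assumptions of Proposition~\ref{prop:poincare}. Replacing each $q_{\alpha_l}$ by $\hat q_l$ changes the constant in that proposition by a factor at most $e^{4\zeta}\leqslant2$. The relaxation time of the chain is then at most $128(K+1)d^2e^{d\C(\cA)}$. Every state has stationary probability at least $2^{-d}/(4K+1)$. For a lazy reversible chain, the mixing time to accuracy $\delta$ is at most the relaxation time multiplied by $\log(1/(\delta\pi_{\min}))$, where $\pi_{\min}$ is the smallest stationary probability~\cite[Chapter~12]{levin}. Hence
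$$O\big(Kd^2e^{d\C(\cA)}(d+\log(K/\delta))\big)$$
steps bring a draw within total variation distance $\delta$ of an ideal one.

\paragraph{Choice of the multipliers.} First suppose that all draws are ideal. We have $1\leqslant\sum_yZ_j(y)\leqslant e^\zeta(2d^2)^d$. Thus $w_j\leqslant1/2$ initially, and $O(d\log d)$ doublings would make $w_j\geqslant2$. We cap the number of doublings accordingly.

While all weights are at most $4$, label $0$ is more likely than label $j$ by at least $1/(8K+2)$ if $w_j\leqslant1/2$. It is less likely by at least the same amount if $w_j\geqslant2$. We use batches of $O(K^2\log(dK/\varepsilon))$ draws. By Hoeffding's inequality, all comparisons made in these two cases are correct, except with probability $\varepsilon/4$. On this event, each weight stays below $4$ and ends above $1/2$, so Proposition~\ref{prop:poincare} applies to every draw.

In the second step, label $K$ appears within $O(K\log(1/\varepsilon))$ draws except with probability $\varepsilon/4$. If it does not, we output an arbitrary point. With ideal draws, the output is thus within $\varepsilon/2+\varepsilon/5$ of $q_{\alpha_K}$.

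Finally, let $\delta$ be $\varepsilon/4$ divided by the maximal number of draws, and couple the actual draws with ideal ones. The total error is below $\varepsilon$. Each Metropolis step takes $O(Kd)$ calls, which gives the stated cost.\qed

\section{Proof of Theorem~\ref{thm:finite}}\label{app:finite}

Let $a<b$ be consecutive elements of $\{0\}\cup\cA$ with $\C(a,b)=\C:=\C(\cA)$. Write the chord of $\psi$ through $a$ and $b$ as $\alpha\mapsto\tau\alpha-\kappa$, so that $\tanh a<\tau<\tanh b$. By convexity of $\psi$,
\begin{equation}\label{eq:chord}
\max_\alpha\{\tau\alpha-\psi(\alpha)\}=\kappa+\C,\qquad\tau\alpha-\psi(\alpha)\leqslant\kappa\ \mbox{ for }\alpha\notin(a,b).
\end{equation}
Taking $\alpha=0$ shows that $\kappa\geqslant0$. Since $\psi(\alpha)\geqslant|\alpha|-\log2$, we also get $\C\leqslant\log2$.

\paragraph{The hard distribution.} Let $n=d-1$ and $M=\lceil6d\eta^{-2}e^{n\kappa}\rceil$. Let $\cX$ be a list of $M$ independent uniform points, and set
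$$p=\frac12u+\frac1{2M}\sum_{x\in\cX}\delta_x.$$
Define $\hat m_\alpha(y)=\rho y$ if $\|m_\alpha(y)-\rho y\|_\infty\leqslant\eta$, and $\hat m_\alpha(y)=m_\alpha(y)$ otherwise. This denoiser is $\eta$-accurate.

Call $y$ \emph{near} if $\sum_{j\neq i}x_jy_j>\tau n$ for some $x\in\cX$ and some $i$. By Chernoff's bound and Eq.~\eqref{eq:chord}, a fixed $y$ is near with probability at most
$$dMe^{-n(\kappa+\C)}\leqslant24d^2\eta^{-2}e^{-d\C}.$$
Since $\alpha_K\geqslant b$, a codeword with noise at level $\alpha_K$ fails to be near with probability at most $\exp(-n[\kappa+\C-\tau\alpha_K+\psi(\alpha_K)])\leqslant e^{-n\C}$. Hence, for every $\cX$,
\begin{equation}\label{eq:mass}
q_{\alpha_K}(\{y\mbox{ near}\})\geqslant\tfrac12-e^{-d\C}.
\end{equation}

\paragraph{One call.} Fix $\alpha\in\cA$, $y$ and $i$. Let $g_\pm(x)=(1\pm x_i)\prod_{j\neq i}(1+\rho x_jy_j)$. By Bayes' rule,
$$m_\alpha(y)_i=\tanh\Big(\alpha y_i+\frac12\log\frac{G_+}{G_-}\Big),\qquad G_\pm=\frac12+\frac1{2M}\sum_{x\in\cX}g_\pm(x).$$
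Let $\bar g_\pm$ be $g_\pm$ multiplied by the indicator of $\sum_{j\neq i}x_jy_j\leqslant\tau n$. By Eq.~\eqref{eq:chord}, we have $0\leqslant\bar g_\pm\leqslant2e^{n\kappa}$. These two functions have the same mean under $u$, which is at most one. By Bernstein's inequality, each of their averages over $\cX$ is within $\eta$ of this mean, except with probability $2\exp(-M\eta^2e^{-n\kappa}/6)\leqslant2e^{-d}$.

If both averages are this close and $y$ is not near, then $|G_+-G_-|\leqslant\eta$. As $G_\pm\geqslant1/2$, this gives $|m_\alpha(y)_i-\rho y_i|\leqslant\eta$. A union bound over $i$ yields
$$\P(\hat m_\alpha(y)\neq\rho y)\leqslant24d^2\eta^{-2}e^{-d\C}+4de^{-d}\leqslant28d^2\eta^{-2}e^{-d\C}.$$

\paragraph{All calls.} Run the sampler with the answer $\rho y$ to every call, which is the exact denoiser of $u$. The calls and the output of this run are independent of $\cX$. Except with probability $28(Q+1)d^2\eta^{-2}e^{-d\C}$, it coincides with the run that uses $\hat m$ and the same random seed, and its output is not near. On the other hand, Eq.~\eqref{eq:mass} shows that a successful sampler outputs a near point with probability at least $\frac14-e^{-d\C}$. Therefore $29(Q+1)d^2\eta^{-2}e^{-d\C}\geqslant1/4$.\qed

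\section{Proof of Lemma~\ref{lem:carrier}}\label{app:carrier}

We use an $\varepsilon$-net~\cite{haussler} at each scale. Let $\mathcal F$ be the family of sets $\{x:g(x)\geqslant1\}$, where $g$ is as in the statement. There are at most $(2^d/\gamma)^N$ ways to choose $N$ functions $L_{\rho,y}$. For each choice, the set is determined by which of $2^d$ fixed half-spaces of $\mathbb R^N$ contain the vector of coefficients. This leaves at most $\sum_{i\leqslant N}\binom{2^d}{i}\leqslant(2^d+1)^N$ possibilities. Hence $|\mathcal F|\leqslant e^\Lambda$.

For $s\in\{0,\dots,d\}$, a sample of $\lceil2^s(\Lambda+1)\rceil$ uniform points misses a given set of measure at least $2^{-s}$ with probability at most $e^{-\Lambda-1}$. So there is a set $H_s$ of at most $2^{s+1}\Lambda$ points that meets every member of $\mathcal F$ of measure at least $2^{-s}$. The measure
$$\omega=\frac1{4\Lambda(d+1)}\sum_{s=0}^d2^{-s}1_{H_s}$$
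has mass at most $1/2$.

Let $g\neq0$. After a change of sign, its positive part has mean at least $\|g\|/2$. We sort the values of $g$ in decreasing order and use $\sum_{i\leqslant2^d}1/i\leqslant d+1$. This gives a value $\lambda>0$ with
$$\lambda\,u(g\geqslant\lambda)\geqslant\frac{\|g\|}{2(d+1)}.$$
Choose $s$ with $2^{-s}\leqslant u(g\geqslant\lambda)<2^{1-s}$. Since $\{g/\lambda\geqslant1\}$ belongs to $\mathcal F$, some $x\in H_s$ has $g(x)\geqslant\lambda$. At this point, $\omega(x)g(x)\geqslant\lambda2^{-s}/(4\Lambda(d+1))\geqslant\|g\|/(16\Lambda(d+1)^2)$.\qed

\section{Proof of Proposition~\ref{prop:cancel}}\label{app:cancel}

For a function $\phi$ on a hypercube of any dimension, write $T_\rho\phi=\sum_y\phi(y)L_{\rho,y}$, $|\phi|_1=\sum_y|\phi(y)|$ and $|\phi|_\infty=\max_y|\phi(y)|$. The norm $\|\cdot\|$ always refers to the uniform distribution on the relevant hypercube, so that $\|L_{\rho,y}\|=1$. Let $A=14d/\gamma^2$.

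We start with two levels. The proof is a majority argument in the spirit of~\cite{wigderson}.

\begin{lemma}[One or two levels]\label{lem:two}
Let $k,k'\geqslant0$ be integers with $k+k'\leqslant m\leqslant d$. Let $\phi,\phi'$ be functions on $\{-1,1\}^m$, with fewer than $2^k$ and $2^{k'}$ nonzero values respectively. Let $g=T_\rho\phi+T_{\rho'}\phi'$ for distinct $\rho,\rho'\in\cG$, the second term being absent if $k'=0$. Then $|\phi|_1+|\phi'|_1\leqslant A^{k+k'}\|g\|$.
\end{lemma}
\begin{proof}
We use induction on $k+k'$, the case $k+k'=0$ being trivial. For $|t|\leqslant1$, let $\partial_{i,t}g=\E_{x_i}[(x_i-t)g]$, a function of the other $m-1$ coordinates. Then
$$\|\partial_{i,t}g\|\leqslant2\|g\|,\qquad\partial_{i,t}L_{\rho,y}=(\rho y_i-t)L_{\rho,y_{-i}}.$$
Set $R=dA^{k+k'-1}\|g\|/\gamma$, and note that $R\geqslant\|g\|$.

Suppose that $\phi\neq0$, and let $z$ be a coordinatewise majority vector of its support. Apply $\partial_{i,\rho z_i}$ to $g$. At level $\rho$, this removes the points with $y_i=z_i$. Fewer than $2^{k-1}$ points remain. They are still distinct once coordinate $i$ is deleted, and their coefficients are multiplied by $\pm2\rho$. At level $\rho'$, the size of the support does not increase. By induction,
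$$2\rho\sum_{y:\,y_i\neq z_i}|\phi(y)|\leqslant2A^{k+k'-1}\|g\|.$$
Summing over $i$ gives $\sum_{y\neq z}|\phi(y)|\leqslant R$. This also holds, for any $z$, if $\phi=0$. In the same way, $\sum_{y\neq z'}|\phi'(y)|\leqslant R$ for some $z'$.

It follows that $g_0=\phi(z)L_{\rho,z}+\phi'(z')L_{\rho',z'}$ has norm at most $3R$. If there is one level, then $|\phi(z)|\leqslant3R$. If there are two, we apply $\partial_{1,\rho'z_1'}$ to $g_0$ and use $|\rho z_1-\rho'z'_1|\geqslant\gamma$. This gives $|\phi(z)|\leqslant6R/\gamma$, and likewise for $\phi'(z')$. Altogether, $|\phi|_1+|\phi'|_1\leqslant14R/\gamma=A^{k+k'}\|g\|$.
\end{proof}

Now let $g$ be as in the proposition, and let $S$ be the set of the points $y_t$. We group the terms by level, as $g=\sum_lT_{\rho_l}\phi_l$, and set $a_l=|\phi_l|_1$ and $r_l=|\rho_l-\rho_*|\in[\Delta,1]$. There are fewer than $2^k$ levels, and $|S|<2^k$. It suffices to prove that $a_l\leqslant2e^{dr_l^2/32}\|g\|$ for all $l$.

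Distant levels are told apart by a simple statistic. For $S'\subset\{-1,1\}^{d'}$ with $|S'|<2^k$, let $\hat\rho(x)=\max_{y'\in S'}x^\top y'/d'$. If $x$ has density $L_{\rho,y}$ with $y\in S'$, then each $x^\top y'$ has mean at most $\rho d'$, with equality for $y'=y$. By Hoeffding's inequality and a union bound,
\begin{equation}\label{eq:stat}
\big\|L_{\rho,y}1_{\{|\hat\rho-\rho|\geqslant t\}}\big\|\leqslant2^ke^{-d't^2/2}.
\end{equation}

\paragraph{Case $256k\log A\leqslant d\Delta^2$.} Choose $j$ maximizing $a_je^{-dr_j^2/32}$, and let $r=r_j$. It suffices to prove the bound for this $j$. Let $\mathcal J=\{l:r_l\leqslant4r\}$ and $n=|\mathcal J|$. By sparsity, $n\leqslant4r/\Delta$, and so
\begin{equation}\label{eq:budget}
2kn\log A\leqslant dr\Delta/32\leqslant dr^2/32.
\end{equation}

We remove the levels $l\in\mathcal J\setminus\{j\}$ one at a time, each by using up a new block $B$ of $2k$ coordinates. Let $y^\circ$ maximize $|\phi_j|$, and consider the slice $\phi=\phi_j(\cdot,y^\circ_{B^c})$ on $\{-1,1\}^B$. By Lemma~\ref{lem:two}, the function $T_{\rho_j}\phi$ is at distance at least $A^{-2k}|\phi_j|_\infty$ from the span of $\{L_{\rho_l,y_B}:y\in S\}$. By duality, there is a function $\chi:\{-1,1\}^B\to[-1,1]$, orthogonal to this span, with
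$$\E[\chi\,T_{\rho_j}\phi]\geqslant A^{-2k}|\phi_j|_\infty.$$
We replace $g$ by $\E_{x_B}[\chi g]$, and $S$ by its projection on $B^c$. The new coefficients at a level $\rho_{l'}$ are
$$y'\mapsto\sum_{y_B}\phi_{l'}(y_B,y')\,\E[\chi L_{\rho_{l'},y_B}].$$
Level $l$ disappears. Neither $\|g\|$ nor any $|\phi_{l'}|_1$ increases, and $|\phi_j|_\infty$ is divided by at most $A^{2k}$.

After $n-1$ steps we obtain a function $g'=\sum_lT_{\rho_l}\phi'_l$ of $d'$ coordinates, and Eq.~\eqref{eq:budget} ensures that $d'\geqslant d/2\geqslant k$. Below, $g$ and $a_l$ denote the original quantities. Initially $|\phi_j|_\infty\geqslant2^{-k}a_j$, so Lemma~\ref{lem:two} with one level gives
$$\|T_{\rho_j}\phi'_j\|\geqslant A^{-k}A^{-2k(n-1)}2^{-k}a_j\geqslant A^{-2kn}a_j\geqslant e^{-dr^2/32}a_j.$$

We now restrict $g'$ to the set $E=\{|\hat\rho-\rho_j|<r\}$. By Eq.~\eqref{eq:stat}, the part of $T_{\rho_j}\phi_j'$ outside $E$ has norm at most $2^ka_je^{-dr^2/4}$. For $l\notin\mathcal J$, we have $|\hat\rho-\rho_l|\geqslant r_l-2r\geqslant r_l/2$ on $E$. The choice of $j$ gives $a_l\leqslant a_je^{dr_l^2/32}$. Hence the part of $T_{\rho_l}\phi'_l$ inside $E$ has norm at most
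$$2^ka_le^{-dr_l^2/16}\leqslant2^ka_je^{-dr_l^2/32}\leqslant2^ka_je^{-dr^2/2}.$$
Summing over the levels, and using $2^{2k+1}\leqslant A^k\leqslant e^{dr^2/32}$, we obtain
$$\|g\|\geqslant\|g'1_E\|\geqslant a_j\big(e^{-dr^2/32}-2^{2k}e^{-dr^2/4}\big)\geqslant\tfrac12a_je^{-dr^2/32}.$$

\paragraph{Case $1024k\leqslant d\delta^4$, with $\delta=\min(\gamma,\Delta)$.} Here we use the complex-analytic method of~\cite{dos,psw}. Choose $j$ maximizing $a_j$. We may assume that $a_j=1$. Let $y^\circ$ maximize $|\phi_j|$, and let $F(z)=\sum_y\phi_j(y)z^{\ell(y,y^\circ)}$, where $\ell$ is the Hamming distance. Then $|F|\leqslant1$ on the unit disc and $|F(0)|\geqslant2^{-k}$. With $w=\cos t+\mathrm i\rho_j\sin t$, we have
$$\E_u\big[e^{\mathrm itx^\top y^\circ}T_{\rho_j}\phi_j\big]=w^dF(\bar w/w).$$

Let $t$ range over $[-t_0,t_0]$, with $t_0=\delta/8$. Then $|w|\geqslant\cos t_0\geqslant e^{-t_0^2}$. Since $\arctan(\rho_j\tan t_0)\geqslant\rho_jt_0$, the point $\bar w/w$ covers a fraction at least $\gamma t_0/2$ of the unit circle. As $\log|F|$ is subharmonic and nonpositive, $|F|\geqslant2^{-2k/(\gamma t_0)}$ somewhere on this arc. Hence
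$$\|T_{\rho_j}\phi_j\|\geqslant\exp\big(-d\delta^2/64-16k/\delta^2\big)\geqslant e^{-d\delta^2/32}.$$
We restrict $g$ to $\{|\hat\rho-\rho_j|<\delta/2\}$, and use Eq.~\eqref{eq:stat} with $d'=d$ for each level as before. This gives
$$\|g\|\geqslant e^{-d\delta^2/32}-2^{2k}e^{-d\delta^2/8}\geqslant\tfrac12e^{-d\delta^2/32}.$$
Since $a_l\leqslant1$ and $r_l\geqslant\delta$ for all $l$, the proposition follows.\qed

\section{Proof of Theorem~\ref{thm:exact}}\label{app:exact}

We first hide one codebook from samplers whose levels stay sparse at a given point. Given a list $\cX$ of points and a level $\rho_*$, call $y$ \emph{near} if $x^\top y>\rho_*d$ for some $x\in\cX$.

\begin{proposition}[Hiding a codebook]\label{prop:hide}
There is an absolute constant $c_0>0$ such that the following holds. Let $0<\Delta\leqslant\rho_*<1$ and $Q\geqslant1$ satisfy
\begin{equation}\label{eq:cond}
\log(dQ)\leqslant c_0\,d\,\max\Big\{\frac{\Delta^2}{\log(d/\gamma)},\ \min(\gamma,\Delta)^4\Big\}.
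\end{equation}
Then there is a random pair $(p,\cX)$, with $p(\cX)\geqslant1/2$, that has the following property. If a sampler makes at most $Q$ exact calls, at a set of levels in $\cG$ that is always $\Delta$-sparse at $\rho_*$, then its output is near with probability at most $0.01$.
\end{proposition}

\begin{proof}
Let $N=(d+1)Q$ and $k=\lfloor\log_2N\rfloor+1$. For $c_0$ small enough, Eq.~\eqref{eq:cond} implies one of the two conditions of Proposition~\ref{prop:cancel}. It also implies $\log(1/\gamma)\leqslant d$ and
\begin{equation}\label{eq:margin}
d\Delta^2\geqslant\log(dQ)/(2c_0).
\end{equation}
Take $\omega$ and $\Lambda$ from Lemma~\ref{lem:carrier}, and set $D=48\sqrt d\,\Lambda(d+1)^2$. Both $N$ and $D$ are bounded by an absolute power of $dQ$.

\emph{Step 1: the distribution.} Let $I=\max_\alpha\{\alpha\rho_*-\psi(\alpha)\}$. For $\rho=\tanh\alpha$, the difference $I-(\alpha\rho_*-\psi(\alpha))$ is the Kullback--Leibler divergence between signs with means $\rho_*$ and $\rho$. By Pinsker's inequality,
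\begin{equation}\label{eq:pinsker}
\alpha\rho_*-\psi(\alpha)\leqslant I-(\rho-\rho_*)^2/2.
\end{equation}
In particular, $I\geqslant\Delta^2/2$. Let $\cX$ consist of $M=\lceil e^{dI-d\Delta^2/4}\rceil$ independent uniform points. By Chernoff's bound, a fixed $y$ satisfies
\begin{equation}\label{eq:near}
\P(y\mbox{ near})\leqslant Me^{-dI}\leqslant2e^{-d\Delta^2/4}.
\end{equation}
With independent standard Gaussian variables $\xi_x$, define
$$p_0(x)=\omega(x)\Big(1+\frac{\xi_x}{3\sqrt d}\Big),\qquad\tilde p=p_0+\frac1M\sum_{x\in\cX}\delta_x.$$
The event $\max_x|\xi_x|\leqslant3\sqrt d$ has probability at least $1/2$. On it, $p_0$ is nonnegative and has mass at most one. We let $p$ be the normalization of $\tilde p$, conditioned on this event, so that $p(\cX)\geqslant1/2$. Conditioning at most doubles probabilities, and we work without it from now on.

\emph{Step 2: two experiments.} By Lemma~\ref{lem:ratio}, a call to the denoiser can be computed from $d+1$ measurements $\langle\tilde p,L_{\rho,y}\rangle=\sum_x\tilde p(x)L_{\rho,y}(x)$ at the same level. We may therefore consider an algorithm that makes at most $N$ distinct such measurements. We fix its random seed. Whatever the answers are, we stop it before it exceeds $N$ measurements or violates sparsity.

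Let $\bar L_{\rho,y}=L_{\rho,y}1_{\{x^\top y\leqslant\rho_*d\}}$, and let $\pi(\rho)=\E_u\bar L_{\rho,y}\leqslant1$, which does not depend on $y$. In the \emph{real} experiment, the answer to $(\rho,y)$ is $\langle\tilde p,L_{\rho,y}\rangle$. In the \emph{null} experiment, it is $\langle p_0,L_{\rho,y}\rangle+\pi(\rho)$. The null experiment does not involve $\cX$, and the two answers differ by
$$e(\rho,y)=\frac1M\sum_{x\in\cX}L_{\rho,y}(x)-\pi(\rho).$$

Let $r=|\rho-\rho_*|\geqslant\Delta$. By Eq.~\eqref{eq:pinsker}, we have $\bar L_{\rho,y}\leqslant e^{dI-dr^2/2}$. The average of $\bar L_{\rho,y}$ over $\cX$ thus has variance at most $e^{dI-dr^2/2}/M\leqslant e^{-dr^2/4}$. It equals the average of $L_{\rho,y}$ when $y$ is not near, so
\begin{equation}\label{eq:trace}
\E\big[|e(\rho,y)|\,1_{\{y\text{ not near}\}}\big]\leqslant e^{-dr^2/8}.
\end{equation}

\emph{Step 3: the size of the shift.} Consider the measurements $(\rho_t,y_t)$ of one run. Let $e_t=e(\rho_t,y_t)$ and $r_t=|\rho_t-\rho_*|$. Let $\Sigma$ be the covariance matrix that the variables $\langle p_0,L_{\rho_t,y_t}\rangle$ would have if this list were fixed in advance. For $g=\sum_t\phi_tL_{\rho_t,y_t}$, Lemma~\ref{lem:carrier} gives
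$$(\phi^\top\Sigma\phi)^{1/2}=\frac1{3\sqrt d}\Big(\sum_x\omega(x)^2g(x)^2\Big)^{1/2}\geqslant\frac{\|g\|}D.$$
Together with Proposition~\ref{prop:cancel}, this shows that $\Sigma$ is invertible and that
$$s:=(e^\top\Sigma^{-1}e)^{1/2}=\sup_{\phi\neq0}\frac{\phi^\top e}{(\phi^\top\Sigma\phi)^{1/2}}\leqslant2D\sum_t\exp(dr_t^2/32)\,|e_t|.$$
In the null experiment, the measurements are independent of $\cX$. For any $\varepsilon>0$, Eqs.~\eqref{eq:near} and~\eqref{eq:trace} and Markov's inequality therefore give
\begin{equation}\label{eq:s}
\P_{\rm null}(s>\varepsilon)\leqslant2Ne^{-d\Delta^2/4}+\frac{2DN}\varepsilon e^{-d\Delta^2/16}.
\end{equation}

\emph{Step 4: adaptivity.} We use the chain rule, as is usual for adaptive linear measurements~\cite{arias}. Fix $\cX$, and let $P_0$ and $P_1$ be the laws of the sequence of answers in the null and real experiments. Each measurement is a function of the earlier answers. Given these answers, the next one therefore has the same Gaussian conditional law as for a list fixed in advance. The two experiments have the same conditional variance, and their conditional means differ by some number $s_t$ of standard deviations. This number is determined by the earlier answers, and the Cholesky factorization of $\Sigma$ gives $\sum_ts_t^2=s^2$.

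Let $P'$ follow the real conditional laws as long as $s_1^2+\dots+s_t^2\leqslant\varepsilon^2$, and the null ones afterwards. Then ${\rm KL}(P_0\|P')\leqslant\varepsilon^2/2$, so $\TV(P_0,P')\leqslant\varepsilon/2$. The laws $P'$ and $P_1$ agree on $\{s\leqslant\varepsilon\}$, so $\TV(P',P_1)\leqslant P'(s>\varepsilon)$. Hence
$$\TV(P_0,P_1)\leqslant\varepsilon+P_0(s>\varepsilon).$$
We average over $\cX$, use Eq.~\eqref{eq:s}, and apply Eq.~\eqref{eq:near} to the output of the null experiment:
$$\P_{\rm real}(\hat y\mbox{ near})\leqslant\varepsilon+2(N+1)e^{-d\Delta^2/4}+\frac{2DN}\varepsilon e^{-d\Delta^2/16}.$$
Take $\varepsilon=0.001$. By Eq.~\eqref{eq:margin}, the right-hand side is at most $0.005$ for $c_0$ small enough. After the conditioning in Step~1, the probability is at most $0.01$.
\end{proof}

\paragraph{Most points are sparse.} Let $J\geqslant1$. A set of at most $K$ levels fails to be $\Delta$-sparse at no more than $7K$ of the points $\Delta,2\Delta,\dots,J\Delta$. Indeed, each such point is the center of an interval of some radius $r$ containing $n>r/\Delta$ levels. By the finite Vitali covering lemma, there is a disjoint subfamily of these intervals whose threefold dilations cover them all. The dilation of an interval containing $n$ levels has length less than $6n\Delta$, so it contains at most $7n$ multiples of $\Delta$. The numbers $n$ in the subfamily sum to at most $K$.

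\paragraph{Proof of (a).} Let $\Delta=\bar\rho/(32K)$. The set $\cG$ is $\Delta$-sparse at some $\rho_*\in\{\Delta,\dots,8K\Delta\}$, and $\rho_*\leqslant\bar\rho/4$. Suppose that the bound in (a) fails for a small enough $c$. Then Eq.~\eqref{eq:cond} holds, and we draw $(p,\cX)$ from Proposition~\ref{prop:hide}. Consider
$$f(y)=\min\Big\{\frac{\bar\rho d}4,\ \frac12\Big(\max_{x\in\cX}x^\top y-\rho_*d\Big)_+\Big\}.$$
This function is $1$-Lipschitz for the Hamming distance and takes values in $[0,\bar\rho d/4]$. It vanishes unless $y$ is near, so $\E f(\hat y)\leqslant0.01\,\bar\rho d/4$.

Under the target, the clean point $x$ lies in $\cX$ with probability at least $1/2$. Given $x$, we have $x^\top y\geqslant3\bar\rho d/4$ except with probability $e^{-\bar\rho^2d/32}$, which is at most $0.02$ by Eq.~\eqref{eq:margin}. When both events occur, $f(y)=\bar\rho d/4$. Thus $\E_{q_{\bar\alpha}}f\geqslant0.49\,\bar\rho d/4$ for every $(p,\cX)$.

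For some $p$, the two expectations differ by at least $0.48\,\bar\rho d/4$. The output is then at total variation distance at least $0.48$ and at Wasserstein distance at least $0.12\,\bar\rho d$ from the target, a contradiction.

\paragraph{Proof of (b).} Let $J=700K$, $\Delta=\bar\rho/(4J)$ and $d_0=\lfloor d/J\rfloor$. Suppose that the bound in (b) fails for a small enough $c$. Then $Jd_0\geqslant0.9\,d$, and Eq.~\eqref{eq:cond} holds in dimension $d_0$. Take $J$ disjoint blocks of $d_0$ coordinates. On block $b$, draw independently a pair $(p_b,\cX_b)$ from Proposition~\ref{prop:hide} with $\rho_*=b\Delta$. Let $p$ be the product of the $p_b$, with the remaining coordinates uniform. Its denoiser acts on each block separately.

Fix $b$, and stop the sampler, with an arbitrary output, just before its levels cease to be $\Delta$-sparse at $b\Delta$. If we treat the other blocks as internal randomness, Proposition~\ref{prop:hide} applies to this stopped sampler. So block $b$ of the original output is near with probability at most
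$$0.01+\P(\mbox{the levels of the run are not $\Delta$-sparse at }b\Delta).$$
On each run, the last event holds for at most $7K=0.01J$ blocks. The average of these bounds over $b$ is therefore at most $0.02$.

Let $f$ be the sum over the blocks of the functions used in (a), in dimension $d_0$. It is $1$-Lipschitz and takes values in $[0,\bar\rho Jd_0/4]$. For some $p$, its expectations under the target and under the output differ by at least $0.47\,\bar\rho Jd_0/4>\bar\rho d/10$. The total variation distance is then at least $0.47$ and the Wasserstein distance exceeds $\bar\rho d/10$, a contradiction.\qed

\end{document}
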